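# OPTIMALITY CRITERIA AND DUALITY FOR ROTATION INVARIANT MULTIOBJECTIVE VARIATIONAL PROBLEMS: SHARP DIMENSION THRESHOLDS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A multiobjective variational problem of order $k$ is considered for arcs in $W^{k,\infty}(I,R^n)$ with zero or natural boundary values. Its objectives and inequality constraints are convex, and its equality constraints affine, in the Gram matrix of $x,\dot x,\dots,x^{(k)}$. Such a problem need not be invex. It is shown to be equivalent to a convex program when $n\ge k+1$, whatever the number of objectives and pointwise constraints. For continuously differentiable data, inequality constraints and a Slater condition, this yields necessary and sufficient optimality conditions, and strong duality for a Wolfe dual with an added Jacobi condition. A solution that is locally efficient in $W^{k,2}$ is proved to be efficient in two cases: when $n\ge k+1$ and $x,\dots,x^{(k-1)}$ are independent at all interior instants, and when $n\ge 2k$ and they are independent on a dense subset of $\{x\neq0\}$. All these bounds on $n$ are sharp. Without an independence assumption, local efficiency implies efficiency for $k=1$, $n\ge2$, but for $k\ge2$ there are counterexamples in every dimension.

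*AMS Mathematics Subject Classification:* Primary 90C29, Secondary 49N15, 90C22, 90C26.

*Key words and phrases:* Multiobjective variational problem; higher order derivatives; Gram matrix; hidden convexity; Wolfe duality; local efficiency.

## 1. Introduction

Mond and Hanson [12] proved Wolfe type duality for convex variational problems, and Mond, Chandra and Husain [11] replaced convexity by invexity. Husain, Ahmed and Mattoo [8] treated several objectives depending on $x,\dot x,\ddot x$, with pointwise constraints and with either zero or natural boundary values. Hypotheses of invexity type amount to requiring that critical points be optimal; see Arana-Jiménez et al. [1].

Both kinds of boundary values in [8] are invariant under the orthogonal group. If the integrands are invariant too, the zero arc is a critical point of every Lagrangian. Weak duality then fails as soon as some feasible arc does better than the zero arc. This already happens for $\int(|\ddot x|^2-|\dot x|^2+|x|^4)\,dt$ on a long interval. It is therefore natural to ask what remains of duality, and of the passage from local to global efficiency, for invariant problems.

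An invariant integrand of order $k$ is a function of the Gram matrix of $x,\dots,x^{(k)}$. We answer the question for data that are convex in this matrix. They include all invariant quadratic forms, of any signature, and constraints such as $|x|\ge1$, $|\dot x|=1$ and $|\ddot x|\le1$. The answer is governed by the dimension $n$ and the order $k$. Duality can be restored exactly when $n\ge k+1$, and a second threshold, $n=2k$, appears for local efficiency. In the case $k=2$ of [8], a single instant at which $x$ and $\dot x$ are dependent can produce a false local optimum in $R^3$, but not in $R^4$.

For first order energies, convexity in $|x|^2$ is classical; see Benguria, Brezis and Lieb [5]. In finite dimensions, Barvinok [3], Beck [4] and Burer and Monteiro [6] obtained results of this kind for dimensions that grow with the number of constraints, so they do not apply to pointwise constraints. The bound $k+1$ is suggested by the Frenet theorem for nondegenerate curves, and by the treewidth bound for matrix completion in Laurent and Varvitsiotis [9].

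The closest earlier work concerns covariance trajectories of linear systems, as in Bamieh [2]. Vladu, Megretski and Rantzer [14] decompose such a trajectory into rank one terms, each of which either obeys the dynamics or has zero state. Terms of the second kind need not be arcs. Our Theorem 1 refines this for chains of integrators: it determines exactly when $k+1$ true scalar arcs suffice, with no assumption on how the rank varies. Graesdal, Amice, Parrilo and Tedrake [7] identify a semidefinite relaxation of polynomial path planning with planning in extra dimensions, whose number they bound by the number of free control points. Section 6 shows that for Sobolev arcs $k+1$ extra dimensions are always enough.

Levin, Kileel and Boumal [10] showed that a parametrization preserves local minima precisely when it is open. Section 5 uses this principle along line segments. The threshold $2k$, and the difference between first and higher order found there, appear to be new.

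## 2. Gram functions of arcs

Let $I=[a,b]$ and $k\ge1$. An *arc* in $R^n$ is an element of $W^{k,\infty}(I,R^n)$. Its *frame* and its *Gram function* are
$$Q_x=(x,\dot x,\dots,x^{(k-1)})\in R^{n\times k},\qquad \Gamma x=\big(x^{(i)}\cdot x^{(j)}\big)_{i,j=0}^k .$$
For arcs $x$ in $R^n$ and $z$ in $R^N$, the arc $(x,z)$ in $R^{n+N}$ has Gram function $\Gamma x+\Gamma z$. Pointwise relations between measurable functions are understood almost everywhere.

Let $\beta=(0,\dots,0,1)^T\in R^k$, and let $A$ be the shift matrix given by $(q_0,\dots,q_{k-1})A=(q_1,\dots,q_{k-1},0)$. A Lipschitz matrix function $Q$ is the frame of an arc with $k$-th derivative $v$ if and only if
$$\dot Q=QA+v\beta^T. \tag{1}$$
We write symmetric matrices in the form $S=\begin{pmatrix}G&\gamma\\ \gamma^T&\sigma\end{pmatrix}$ with $\sigma$ scalar. If $S$ is the Gram matrix of the columns of $(Q,v)$, then (1) gives
$$\dot G=A^TG+GA+\gamma\beta^T+\beta\gamma^T. \tag{2}$$

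**Definition 1 (Admissibility).** A bounded measurable positive semidefinite matrix function $S$ of size $k+1$ is *admissible* if $G$ is Lipschitz, (2) holds, and
$$\operatorname{rank}S=\operatorname{rank}G\quad\text{a.e. on }\{\det G=0\}. \tag{3}$$

**Definition 2 (Subordination).** An arc $x$ is *subordinate* to $S$ if $Q_x^TQ_x=G$, $Q_x^Tx^{(k)}=\gamma$ and $|x^{(k)}|^2\le\sigma$.

**Lemma 1.** *The Gram function of an arc in any dimension is admissible.*

*Proof.* Only (3) needs proof. A Lipschitz matrix function $P$ satisfies $\dot P\ker P\subset\operatorname{ran}P$ almost everywhere. Indeed, all but countably many $t$ are limits of other instants at which $P$ has the same rank. At such $t$ the derivative, if it exists, is tangent to the manifold of matrices of that rank, and this is the stated inclusion.

Apply this to $P=(x,\dots,x^{(j)})$ for each $j<k$. If $x^{(j)}(t)$ lies in the span of its predecessors, then $\ker P(t)$ contains a vector with last entry $1$. Hence $x^{(j+1)}(t)$ also lies in the span of its predecessors. By induction, $x^{(k)}\in\operatorname{ran}Q_x$ almost everywhere on $\{\det G=0\}$. □

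The next lemma uses the familiar device of reproducing a covariance by linear feedback. It is needed for more general $A$ and $\beta$ than those above.

**Lemma 2.** *Let $A\in R^{d\times d}$ and $\beta\in R^d$ be arbitrary. Let $S$ be bounded, measurable and positive semidefinite of size $d+1$, with $G$ Lipschitz and satisfying (2). Then (1) has a solution, with $Q:I\to R^{d\times d}$ Lipschitz, such that*
$$Q^TQ=G,\qquad Q^Tv=\gamma,\qquad |v|^2\le\sigma .$$

*Proof.* For $\varepsilon>0$ the positive definite matrix $G_\varepsilon=G+\varepsilon e^{tA^T}e^{tA}$ satisfies (2) with the same $\gamma$. With $c=G_\varepsilon^{-1}\gamma$ and $M=A+c\beta^T$, this reads
$$\dot G_\varepsilon=M^TG_\varepsilon+G_\varepsilon M. \tag{4}$$
Solve $\dot Q_\varepsilon=Q_\varepsilon M$, $Q_\varepsilon(a)=G_\varepsilon(a)^{1/2}$, and put $v_\varepsilon=Q_\varepsilon c$. Then (1) holds. The matrix $Q_\varepsilon^TQ_\varepsilon$ solves the linear equation (4), so it equals $G_\varepsilon$. Consequently $Q_\varepsilon^Tv_\varepsilon=\gamma$, and $|v_\varepsilon|^2=\gamma^TG_\varepsilon^{-1}\gamma\le\sigma$ by the Schur complement inequality.

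Along a sequence $\varepsilon\to0$, the $Q_\varepsilon$ converge uniformly and the $v_\varepsilon$ converge weak\*. The limits have the required properties. □

We now turn the inequality into an equality by rapid oscillation in a normal direction, an idea that goes back to Nash [13].

**Lemma 3.** *Let $n\ge k+1$, and let $x$ be an arc in $R^n$ subordinate to an admissible $S$. For every $\delta>0$ there is an arc $\tilde x$ in $R^n$ with $\Gamma\tilde x=S$ and $\|Q_{\tilde x}-Q_x\|_\infty<\delta$.*

*Proof.* Write $Q=Q_x$ and $v=x^{(k)}$. On $\{\det G=0\}$, condition (3) says that $\sigma=\gamma^TG^+\gamma$, where $G^+$ is the pseudoinverse. This is the squared length of the projection of $v$ on $\operatorname{ran}Q$, so $|v|^2=\sigma$ there already. The rest of $I$ is a union of at most countably many compact intervals $J_1,J_2,\dots$ with disjoint interiors. We first correct $x$ on one such interval $J$.

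On $J$ put $\theta=QG^{-1}\beta$, and choose a measurable unit vector $\nu\perp\operatorname{ran}Q$. This is possible because $n>k$. The equation $|v+s\nu|^2=\sigma$ has bounded measurable roots $s_-\le0\le s_+$. Divide $J$ into $j$ equal cells. On each cell let $s_j$ be first $s_+$ and then $s_-$, switching so that its integral over the cell is zero. Put $s_j=0$ outside $J$. Then $s_j\to0$ weak\*.

Define orthogonal matrices $R_j(t)$ by
$$\dot R_j=s_jR_j(\nu\theta^T-\theta\nu^T),\qquad R_j(a)=\mathrm{Id},$$
the right side being zero outside $J$. They are equi-Lipschitz, and the integral form of the equation shows that every uniform limit is $\mathrm{Id}$. Hence $R_j\to\mathrm{Id}$ uniformly. Since $\theta^TQ=\beta^T$ and $\nu^TQ=0$,
$$\frac{d}{dt}(R_jQ)=(R_jQ)A+R_j(v+s_j\nu)\beta^T .$$
Thus $R_jx$ is an arc with frame $R_jQ$ and $k$-th derivative $R_j(v+s_j\nu)$. Its Gram function is that of $x$, except that the last entry has become $\sigma$ on $J$.

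Perform this correction successively on $J_1,J_2,\dots$, using at step $i$ a rotation within $2^{-i}\delta'$ of $\mathrm{Id}$. The frames converge uniformly. At almost every $t$, all steps but at most one merely rotate the $k$-th derivative, so these derivatives converge boundedly almost everywhere. The limit satisfies (1) and has Gram function $S$. It is as close to $x$ as required when $\delta'$ is small. □

Throughout, $X_n$ denotes either the space of all arcs in $R^n$ (natural boundary values) or the space of arcs with $Q_x(a)=Q_x(b)=0$ (zero boundary values).

**Theorem 1 (Hidden Convexity).** *For $n\ge k+1$, the Gram functions of arcs in $R^n$ are exactly the admissible functions. The set $\Gamma(X_n)$ is a convex cone, and it contains $\Gamma(X_N)$ for every $N$.*

*Proof.* The first assertion follows from Lemma 1, Lemma 2 with $d=k$, and Lemma 3. Zero boundary values mean $G(a)=G(b)=0$, so $\Gamma(X_N)\subset\Gamma(X_n)$. Finally, $s\Gamma x+s'\Gamma z=\Gamma(\sqrt s\,x,\sqrt{s'}\,z)$ for $s,s'\ge0$. □

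## 3. Variational problem and optimality conditions

We consider the problem

**(VPE)** Minimize $\displaystyle\Phi(x)=\Big(\int_If^1(t,\Gamma x)\,dt,\dots,\int_If^p(t,\Gamma x)\,dt\Big)$

subject to
$$x\in X_n,\qquad g(t,\Gamma x)\le0,\qquad h(t,\Gamma x)=0,\qquad t\in I .$$

Here $g$ has $m$ components, and vector inequalities are componentwise. The data are defined for all symmetric matrices, are measurable in $t$, and are bounded on bounded sets.

**Definition 3 (Gram Convexity).** The problem is *Gram convex* if all $f^i(t,\cdot)$ and $g^j(t,\cdot)$ are convex and $h(t,\cdot)$ is affine. This is assumed from now on.

**Definition 4 (Efficient Solution).** An arc $z$ *dominates* $x$ if $\Phi(z)\le\Phi(x)$ and $\Phi(z)\ne\Phi(x)$. A feasible arc is *efficient* if no feasible arc dominates it. It is *locally efficient* if no feasible arc in some $W^{k,2}$ neighbourhood dominates it.

In this section and the next, (VP) denotes the problem without $h$. For (VP) we also assume that $f$ and $g$ have gradients $f_\Gamma,g_\Gamma$ in the matrix variable, and that these are continuous on bounded sets uniformly in $t$.

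A multiplier $y\ge0$ is a positive linear functional on $L^\infty(I,R^m)$. We do not claim that it is a function. For $\lambda\in R^p$ with $\lambda\ge0$, put
$$\mathcal L(S)=\int_I\lambda^Tf(t,S)\,dt+\langle y,g(\cdot,S)\rangle .$$
For $u\in X_n$, define a quadratic form on scalar arcs by
$$\mathcal J(\phi)=\mathcal L'(\Gamma u)[\Gamma\phi],\qquad\phi\in X_1,$$
and let $\mathcal J(\phi,\psi)$ be its symmetric bilinear form. When $y$ is an integrable function,
$$\mathcal J(\phi)=\int_I\sum_{i,j=0}^k\big(\lambda^Tf_\Gamma+y^Tg_\Gamma\big)_{ij}(t,\Gamma u)\,\phi^{(i)}\phi^{(j)}\,dt .$$

The first variation of $x\mapsto\mathcal L(\Gamma x)$ at $u$ in the direction $z$ is $2\sum_l\mathcal J(u^l,z^l)$. So the first of the following conditions is the weak form of the Euler–Poisson equation:
$$\mathcal J(u^l,\phi)=0,\qquad \phi\in X_1,\ l=1,\dots,n, \tag{5}$$
$$\mathcal J(\phi)\ge0,\qquad\phi\in X_1, \tag{6}$$
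$$\langle y,g(\cdot,\Gamma u)\rangle=0 . \tag{7}$$
We call (6) the *Jacobi condition*. It concerns a single scalar form, whatever $n$ may be.

**Lemma 4.** *Let $u\in X_n$, $\lambda\ge0$ and $y\ge0$ satisfy (5) and (6). Then $\lambda^T\Phi(x)\ge\mathcal L(\Gamma u)$ for every $N$ and every $x\in X_N$ with $g(t,\Gamma x)\le0$.*

*Proof.* By (5), $\mathcal J(u^l)=0$ for each $l$. Convexity of $\mathcal L$ gives
$$\lambda^T\Phi(x)\ge\mathcal L(\Gamma x)\ge\mathcal L(\Gamma u)+\sum_{l=1}^N\mathcal J(x^l)-\sum_{l=1}^n\mathcal J(u^l)\ge\mathcal L(\Gamma u).\qquad\square$$

**Theorem 2 (Fritz John Conditions).** *Let $n\ge k+1$, and let $u$ be efficient for (VP). Then (5)–(7) hold for some $\lambda\ge0$ and $y\ge0$, not both zero.*

*Proof.* By Theorem 1 the set
$$C=\{(\alpha,\rho)\in R^p\times L^\infty:\ \alpha\ge\Phi(x)-\Phi(u),\ \rho\ge g(\cdot,\Gamma x)\text{ for some }x\in X_n\}$$
is convex. By efficiency it misses the interior of the negative cone, and that interior is nonempty. Separation gives $(\lambda,y)\ge0$, not zero, with
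$$\lambda^T(\Phi(x)-\Phi(u))+\langle y,g(\cdot,\Gamma x)\rangle\ge0,\qquad x\in X_n. \tag{8}$$
Taking $x=u$ gives (7). Hence $\Gamma u$ minimizes $\mathcal L$ on $\Gamma(X_n)$.

For small $\varepsilon>0$ this cone contains $\Gamma u+\varepsilon\Gamma\phi$ and $(1\pm\varepsilon)\Gamma u$. Differentiation gives (6) and $\sum_l\mathcal J(u^l)=0$. So each $\mathcal J(u^l)$ vanishes, and (5) follows from the Cauchy–Schwarz inequality. □

Following [8], we impose the Slater condition on the scalar problems obtained by turning all objectives but one into constraints. Thus the *Slater condition holds at $u$* if for each $i$ there is $x_i\in X_n$ such that
$$\Phi^l(x_i)<\Phi^l(u)\ \text{ for all } l\ne i,\qquad \operatorname{ess\,sup}g^j(\cdot,\Gamma x_i)<0\ \text{ for all } j .$$

**Theorem 3 (Karush–Kuhn–Tucker Conditions).** *Let $n\ge k+1$, let $u$ be feasible for (VP), and let the Slater condition hold at $u$. Then $u$ is efficient if and only if (5)–(7) hold for some $\lambda>0$ and $y\ge0$.*

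*Proof.* If $u$ is efficient, take the multipliers constructed in Theorem 2. If $\lambda_i=0$, the left side of (8) is negative at $x_i$. Hence $\lambda>0$. Conversely, Lemma 4 and (7) show that $u$ minimizes $\lambda^T\Phi$ over the feasible arcs, so $u$ is efficient. □

## 4. Wolfe type duality

We add the Jacobi condition to the dual of [8]. With $\mathbf 1=(1,\dots,1)^T\in R^p$, the dual is

**(WD)** Maximize $\Psi(u,y)=\Phi(u)+\langle y,g(\cdot,\Gamma u)\rangle\mathbf 1$

subject to (5), (6) and
$$u\in X_n,\qquad y\ge0,\qquad\lambda>0,\qquad\lambda^T\mathbf 1=1 .$$

**Theorem 4 (Weak Duality).** *For every $n$, if $x$ is feasible for (VP) and $(u,\lambda,y)$ is feasible for (WD), then $\lambda^T\Phi(x)\ge\lambda^T\Psi(u,y)$. In particular, $\Phi(x)\le\Psi(u,y)$ implies $\Phi(x)=\Psi(u,y)$.*

*Proof.* This is Lemma 4, since $\mathcal L(\Gamma u)=\lambda^T\Psi(u,y)$. □

**Theorem 5 (Strong Duality).** *Let $n\ge k+1$, let $u$ be efficient for (VP), and let the Slater condition hold at $u$. Then some $(u,\lambda,y)$ is efficient for (WD) and satisfies $\Psi(u,y)=\Phi(u)$.*

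*Proof.* Divide the multipliers of Theorem 3 by $\lambda^T\mathbf 1$. The resulting point is dual feasible, and (7) gives the equality of values. Its efficiency follows from Theorem 4. □

**Remark 1.** All counterexamples below are given with natural boundary values. To obtain zero boundary values, enlarge $I$ and let all data vanish on the added intervals. Extend the arcs, and multiply them by a smooth function that equals $1$ on $I$, is positive in the interior, and vanishes to order $k$ at the new ends. Objective values and local efficiency are unaffected, and the multiplication preserves the rank of the frame at interior instants.

**Proposition 1.** *For each $n\le k$ there is a Gram convex problem with one objective and no pointwise constraints whose minimum is attained and positive, while all values of (WD) are at most zero. Thus the bound $k+1$ in Theorems 1, 2, 3 and 5 is sharp.*

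*Proof.* Let $W(t)$ be the invertible matrix with entries $W_{ij}=(t^i)^{(j)}$, $0\le i,j\le k$. Using the Frobenius norm, put
$$f(t,S)=\|W^{-T}SW^{-1}-\mathrm{Id}\|^2 .$$
An arc in $R^n$ has $\operatorname{rank}\Gamma x\le n$, so $f(t,\Gamma x)\ge k+1-n$. Equality holds for $x=(1,t,\dots,t^{n-1})$. The arc $(1,t,\dots,t^k)$ in $R^{k+1}$ has value zero, so Lemma 4 bounds every dual value by zero. □

**Remark 2.** If $f$ and $g$ are nondecreasing in the entry $|x^{(k)}|^2$, then $n\ge k$ suffices in Theorems 2, 3 and 5. Indeed, by Lemma 2 the set $C$ is then the same for $X_k$ as for $X_{k+1}$, so (8) holds on $X_{k+1}$.

## 5. Locally efficient solutions

We return to (VPE). No differentiability or constraint qualification is assumed in this section.

**Definition 5 (Regularity).** An instant $t$ is *regular* for $x$ if $Q_x(t)$ has rank $k$. The arc is *regular* if every $t\in(a,b)$ is regular. It is *almost regular* if its regular instants are dense in $\{t:x(t)\ne0\}$.

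**Lemma 5.** *Let $x$ be an arc in $R^n$, and suppose that either*

(i) *$n\ge k+1$ and $x$ is regular, or*

(ii) *$n\ge2k$ and $x$ is almost regular.*

*Let $Z_j\to(x,0)$ in $W^{k,\infty}(I,R^N)$, where $N\ge n$. Then, along a subsequence, there are arcs $x_j$ in $R^n$ with $\Gamma x_j=\Gamma Z_j$ and $x_j\to x$ in $W^{k,2}$.*

*Proof.* If $x\equiv0$, the conclusion follows from Theorem 1. Otherwise it is enough to prove the following claim.

*Claim.* Given regular instants $t_1<\dots<t_\ell$ in $(a,b)$, $\ell\ge2$, there are, along a subsequence, arcs $x_j$ in $R^n$ subordinate to $\Gamma Z_j$ with $x_j(t_i)\to x(t_i)$ for all $i$.

Assume the claim. A diagonal selection and Lemma 3 give arcs with $\Gamma x_j=\Gamma Z_j$ that converge to $x$ on a countable dense set of regular instants. Where $x(t)=0$ we have $|x_j(t)|=|Z_j(t)|\to0$. So $x_j\to x$ on a dense subset of $I$. The sequence is bounded in $W^{k,\infty}$, and hence converges weakly in $W^{k,2}$. The squared norms $\int\operatorname{tr}\Gamma x_j$ converge to $\int\operatorname{tr}\Gamma x$, so the convergence is strong.

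Subordinate arcs on adjacent intervals have frames with the same Gram matrix at the common end. They can therefore be joined after an orthogonal transformation of one of them. By Lemma 2, it suffices to construct $x_j$ on $[t_1,t_\ell]$. Let $G_j,\gamma_j,\sigma_j$ be the blocks of $\Gamma Z_j$, and $G,\gamma,\sigma$ those of $\Gamma x$.

*Case* (i). On $[t_1,t_\ell]$ the $G_j$ are uniformly positive definite for large $j$. The functions
$$c_j=G_j^{-1}\gamma_j,\qquad\rho_j=(\sigma_j-\gamma_j^Tc_j)^{1/2}$$
converge in $L^\infty$ to the corresponding functions $c,\rho$ of $x$. Write $x^{(k)}=Q_xc+\rho\nu$ with $\nu\perp\operatorname{ran}Q_x$ and $|\nu|\le1$. For $Q$ of rank $k$, let $\Pi(Q)$ be the orthogonal projection on $(\operatorname{ran}Q)^\perp$. Solve (1) with
$$v=Qc_j+\rho_j\Pi(Q)\nu,\qquad Q(t_1)=\big(Q_xG^{-1/2}G_j^{1/2}\big)(t_1).$$
Since $Q^T\Pi(Q)=0$, both $Q^TQ$ and $G_j$ solve (4) with $M=A+c_j\beta^T$. They agree at $t_1$, and so they are equal. The solution therefore stays in a fixed compact set of matrices of rank $k$, and exists on the whole interval.

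Moreover $Q^Tv=\gamma_j$ and $|v|^2\le\sigma_j$, so the corresponding arc is subordinate to $\Gamma Z_j$. As $Q_x$ solves the limiting initial value problem, Gronwall's inequality gives uniform convergence to $Q_x$.

*Case* (ii). On $[t_i,t_{i+1}]$ consider the $N\times2k$ matrix $(Q_{Z_j}(t),Q_{Z_j}(t_i))$. It satisfies (1) with $A$ and $\beta$ replaced by $\operatorname{diag}(A,0)$ and $(\beta^T,0)^T$. Lemma 2 with $d=2k$ yields a matrix $(q(t),q^0)$ with the same Gram matrix and with columns in $R^{2k}\subset R^n$. Here $q^0$ is constant, and $q$ is the frame of an arc subordinate to $\Gamma Z_j$.

Equality of Gram matrices at $t_i$ forces $q^0=q(t_i)$. Hence $(q(t_{i+1}),q(t_i))$ and $(Q_{Z_j}(t_{i+1}),Q_{Z_j}(t_i))$ have the same Gram matrix. Along a subsequence the former converges, and its limit has the Gram matrix of $(Q_x(t_{i+1}),Q_x(t_i))$. After a fixed orthogonal transformation of $R^n$, both end frames of this piece converge to those of $x$. Do this for every $i$.

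At an intermediate $t_i$, the left and right frames $P_j^-,P_j^+$ have the same Gram matrix and the same limit, which has rank $k$. Append to both the same $n-k$ vectors, completing that limit to a basis, and apply the Gram–Schmidt process. This gives orthogonal matrices $O_j^\pm$ with a common limit. The triangular factors of $P_j^\pm$ coincide, so $O_j^-(O_j^+)^T$ carries $P_j^+$ to $P_j^-$, and it tends to $\mathrm{Id}$. Joining the finitely many pieces with these transformations proves the claim. □

**Theorem 6 (Local Implies Global).** *A locally efficient solution $x$ of a Gram convex problem (VPE) is efficient if it satisfies* (i) *or* (ii) *of Lemma 5.*

*Proof.* Suppose that a feasible $z$ dominates $x$. Apply Lemma 5 to $Z_j=(\sqrt{1-\varepsilon_j}\,x,\sqrt{\varepsilon_j}\,z)$ with $\varepsilon_j\downarrow0$. It gives arcs $x_j\to x$ with
$$\Gamma x_j=(1-\varepsilon_j)\Gamma x+\varepsilon_j\Gamma z .$$
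These belong to $X_n$. By Gram convexity they are feasible and dominate $x$, which contradicts local efficiency. □

**Corollary 1.** *For $k=1$ and $n\ge2$, every locally efficient solution is efficient. For any $k$ and $n\ge2k$, every real analytic locally efficient solution is efficient.*

*Proof.* For $k=1$ every arc is almost regular. An analytic arc with at least one regular instant is also almost regular. If an analytic arc $x$ has none, the Wronskian criterion places it in a subspace of dimension at most $k-1$. For a dominating feasible $z$, Theorem 1 then gives an arc $\tilde z$ in the orthogonal complement with $\Gamma\tilde z=\Gamma z$. The arcs $\sqrt{1-\varepsilon}\,x+\sqrt\varepsilon\,\tilde z$ contradict local efficiency. □

**Theorem 7 (Sharpness).** *In each of the following cases there is a Gram convex problem with one objective and a locally efficient solution $x_0$ that is not efficient:*

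(a) *$n=k$, with $x_0$ regular;*

(b) *$k+1\le n\le2k-1$, with only one interior instant that is not regular for $x_0$;*

(c) *$k\ge2$ and $n$ arbitrary, with no pointwise constraints.*

*In each case $x_0$ is optimal even in a $C^{k-1}$ neighbourhood.*

*Proof.* (a) On $I=[2,3]$ let $x_0=(1,t,\dots,t^{k-1})$. Obtain $x_1$ by changing the last coordinate to $t^k$, and put $\Delta=\Gamma x_1-\Gamma x_0$. The quantity
$$s=\frac{|x|^2-|x_0|^2}{t^{2k}-t^{2k-2}}$$
is affine in $\Gamma x$ and continuous in $t$. Minimize $-\int s\,dt$ subject to $\Gamma x=\Gamma x_0+s\Delta$.

With $W$ as in Proposition 1, a feasible arc satisfies
$$W^{-T}(\Gamma x)W^{-1}=\operatorname{diag}(1,\dots,1,1-s,s).$$
This matrix has rank at most $k$, so $s\equiv0$ or $s\equiv1$. Hence $x_0$ is locally optimal, while $x_1$ is better.

(b) Since $k-1\le n-1\le2(k-1)$, we can choose two orthonormal $k$-tuples $e_1^\pm,\dots,e_k^\pm$ in $R^n$ such that
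$$e_k^-=-e_k^+,\qquad\operatorname{span}\{e_j^+,e_j^-:j<k\}=(e_k^+)^\perp. \tag{9}$$
On $I=[-1,1]$ put
$$x_0(t)=\sum_{j=1}^k|t|^{k+j}e_j^\pm\qquad\text{for }\pm t\ge0 .$$
This is an arc, and every $t\ne0$ is regular for it. Minimize $-\int|x|^2dt$ subject to
$$(\Gamma x)_{il}=(\Gamma x_0)_{il}\ \text{ for }(i,l)\ne(0,0),\qquad|x|^2\le|x_0|^2+1 .$$
Since $x\cdot\dot x$ is prescribed, $s=|x|^2-|x_0|^2$ is constant for each feasible arc. By Theorem 1, applied to $(x_0,1)$, the value $s=1$ occurs. So $x_0$ is not optimal.

Suppose that feasible arcs $x$ with $s>0$ converge to $x_0$ in $C^{k-1}$. Then $s\to0$, and $\Gamma x=\Gamma Z$ with $Z=(x_0,\sqrt s)$. Let $P_1,\dots,P_k$ be the polynomials of degree $k-1$ with $P_j(k+l)=\delta_{jl}$ for $1\le l\le k$, and let $\kappa_j=P_j(0)\ne0$. With $\vartheta=t\,d/dt$ we have
$$P_j(\vartheta)Z=\big(|t|^{k+j}e_j^\pm,\ \kappa_j\sqrt s\big). \tag{10}$$
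Between the instants $0$ and $t$, the direction of this vector moves monotonically along a great circle through the angle
$$\varphi_j(t)=\arctan\frac{|t|^{k+j}}{|\kappa_j|\sqrt s}<\frac\pi2 .$$

The scalar products, at equal times, of the Lipschitz functions $P_j(\vartheta)x$ and their first derivatives are determined by $\Gamma x$. The unit vectors $\omega_j=P_j(\vartheta)x/|P_j(\vartheta)x|$ are therefore well defined. They have the same speeds and mutual scalar products as the directions of (10). For $t,t'$ in the same half of $I$, it follows that
$$\angle\big(\omega_j(t),\omega_j(t')\big)\le|\varphi_j(t)-\varphi_j(t')|, \tag{11}$$
$$|\omega_j(t)\cdot\omega_k(t)|\le\cos\varphi_j(t),\qquad j<k. \tag{12}$$

Let $\tau=s^{1/(4k-1)}$, so that $\sqrt s=\tau^{2k-1/2}$. Then $\varphi_k(\pm\tau)\to0$, while $\varphi_j(\pm\tau)\to\pi/2$ for $j<k$. Along a subsequence, $\omega_k(0)$ tends to a unit vector $\omega$. Convergence in $C^{k-1}$ gives $\omega_j(\pm1)\to e_j^\pm$ for all $j$.

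By (11), $\omega_k(\pm\tau)\to\omega$ and $\omega_j(\pm\tau)\to e_j^\pm$ for $j<k$. Hence (12) gives $\omega\cdot e_j^\pm=0$ for $j<k$. Applying (11) to $\omega_k$ between $0$ and $\pm1$ gives $\omega\cdot e_k^\pm\ge0$. By (9) these relations force $\omega=0$, which is impossible. Thus $x_0$ is locally optimal.

(c) Let $I=[0,n\pi]$, fix an odd integer $\mu\ge k$, and let $e_1,\dots,e_n$ be the standard basis. Put
$$x_0(t)=\sin^\mu t\;e_j\qquad\text{on }[(j-1)\pi,j\pi].$$
This is an arc, because its derivatives of order less than $\mu$ vanish at the junctions. The function
$$\psi(t)=\sin^\mu t\int_0^{\cot t}(1+r^2)^{(\mu-1)/2}\,dr$$
extends to a trigonometric polynomial, and differentiation gives $\mu\psi\cos t-\dot\psi\sin t=1$.

For an arc $x$ set $w=\mu x\cos t-\dot x\sin t$ and $\xi=x-\psi w$, and consider
$$\Phi(x)=\int_I\Big(K|\dot w|^2+K(w\cdot\xi)^2+(|w|^2-1)^2\Big)dt,\qquad K>0 .$$
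Since $k\ge2$, the quantities $|\dot w|^2$, $w\cdot\xi$ and $|w|^2$ are linear in $\Gamma x$. So the problem is Gram convex. For $x=\psi e_1$ we have $w=e_1$, $\xi=0$ and $\Phi=0$. For $x=x_0$ we have $w=0$, $\xi=x_0$ and $\Phi=n\pi$.

No nonzero constant vector is orthogonal to all values of $x_0$. The compact embedding of $W^{1,2}$ in $L^2$ therefore gives $c>0$ with
$$\int_I\big(|\dot w|^2+(w\cdot x_0)^2\big)dt\ge c\int_I|w|^2dt,\qquad w\in W^{1,2}(I,R^n).$$
If $x$ is close enough to $x_0$ in $C^1$, then $\|\xi-x_0\|_\infty^2\le c/4$. Consequently $(w\cdot\xi)^2\ge\frac12(w\cdot x_0)^2-\frac c4|w|^2$. With $K=8/c$ we obtain
$$\Phi(x)\ge\frac{Kc}{4}\int_I|w|^2dt+\int_I(1-2|w|^2)\,dt=n\pi=\Phi(x_0).\qquad\square$$

## 6. Nonzero boundary values

Invariance is needed only in part of the space. Write $x=(x',x'')\in R^r\times R^{n-r}$, and prescribe $Q_x(a)$ and $Q_x(b)$ with columns in $R^r\times\{0\}$. Let $f$ and $g$ be jointly convex, and $h$ affine, in $\Gamma x$ and the derivatives of $x'$ of orders $0,\dots,k$. This covers, for example, the avoidance of any finite number of moving balls with centres in $R^r\times\{0\}$.

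**Corollary 2.** *For $n\ge r+k+1$, the set of pairs $(x',\Gamma x)$ arising from feasible arcs is convex and does not depend on $n$. A locally efficient solution is efficient if $n\ge r+k+1$ and $x''$ is regular, or if $n\ge r+2k$ and $x''$ is almost regular.*

*Proof.* Independence of $n$ follows by applying Theorem 1 to $x''$, which has zero boundary values. For feasible $x,z$ and $0<\varepsilon<1$,
$$(1-\varepsilon)\Gamma x+\varepsilon\Gamma z=\Gamma\big((1-\varepsilon)x'+\varepsilon z'\big)+\Gamma Z_\varepsilon,$$
where
$$Z_\varepsilon=\big(\sqrt{1-\varepsilon}\,x'',\ \sqrt\varepsilon\,z'',\ \sqrt{\varepsilon(1-\varepsilon)}\,(x'-z')\big).$$
The arc $Z_\varepsilon$ has zero boundary values. Theorem 1 replaces it by an arc in $R^{n-r}$ with the same Gram function, which proves convexity. As $\varepsilon\to0$, $Z_\varepsilon\to(x'',0)$ in $W^{k,\infty}$. So Lemma 5 applies, and the proof of Theorem 6 gives the last assertion. □

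## REFERENCES

1. M. Arana-Jiménez, R. Osuna-Gómez, G. Ruiz-Garzón and M. Rojas-Medar, *On variational problems: Characterization of solutions and duality*, J. Math. Anal. Appl. **311** (2005), 1–12.
2. B. Bamieh, *Linear-quadratic problems in systems and controls via covariance representations and linear-conic duality: Finite-horizon case*, arXiv:2401.01422 (2024).
3. A. I. Barvinok, *Problems of distance geometry and convex properties of quadratic maps*, Discrete Comput. Geom. **13** (1995), 189–202.
4. A. Beck, *Quadratic matrix programming*, SIAM J. Optim. **17** (2007), 1224–1238.
5. R. Benguria, H. Brezis and E. H. Lieb, *The Thomas–Fermi–von Weizsäcker theory of atoms and molecules*, Comm. Math. Phys. **79** (1981), 167–180.
6. S. Burer and R. D. C. Monteiro, *Local minima and convergence in low-rank semidefinite programming*, Math. Program. **103** (2005), 427–444.
7. B. P. Graesdal, A. Amice, P. A. Parrilo and R. Tedrake, *Semidefinite relaxations for collision-free motion planning*, arXiv:2606.14063 (2026).
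8. I. Husain, A. Ahmed and R. G. Mattoo, *Optimality criteria and duality for multiobjective variational problems involving higher order derivatives*, J. Appl. Math. Inform. **27** (2009), 123–137.
9. M. Laurent and A. Varvitsiotis, *A new graph parameter related to bounded rank positive semidefinite matrix completions*, Math. Program. **145** (2014), 291–325.
10. E. Levin, J. Kileel and N. Boumal, *The effect of smooth parametrizations on nonconvex optimization landscapes*, arXiv:2207.03512 (2022).
11. B. Mond, S. Chandra and I. Husain, *Duality for variational problems with invexity*, J. Math. Anal. Appl. **134** (1988), 322–328.
12. B. Mond and M. A. Hanson, *Duality for variational problems*, J. Math. Anal. Appl. **18** (1967), 355–364.
13. J. Nash, *$C^1$ isometric imbeddings*, Ann. of Math. **60** (1954), 383–396.
14. E. Vladu, A. Megretski and A. Rantzer, *On integral linear constraints on convex cones*, arXiv:2604.01511 (2026).
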